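# Spectral statistics of Bernoulli matrices far from equilibrium: local relaxation of the random walk on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate when the random walk that flips the entries of a symmetric sign matrix, started from a deterministic matrix, acquires the level spacings of the Gaussian orthogonal ensemble (GOE). Our statistics are ratios of consecutive gaps averaged over the eigenvalue index, and $o(N)$ eigenvalues may be disregarded. Suppose each row has received $d\le N$ flips on average, where $d\to\infty$ arbitrarily slowly. We prove GOE statistics in every energy interval of length $d^{1-\epsilon}$, for every starting point and after adding any deterministic symmetric matrix. If $d\ge N^\epsilon$ and the spectral weight of the mean matrix is spread evenly over the sites, the length may be $N^{1/2}d^{1/2-\epsilon}$. Consequently the whole spectrum has GOE statistics after $\omega(N)$ random edge flips for graphs with $O(N)$ edges and for strongly regular graphs, after $N^{1+\epsilon}$ flips for vertex-transitive graphs, and after $N^{3/2+\epsilon}$ flips for all graphs.

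## 1. Introduction

In 1962 Dyson [1] showed that the eigenvalues of a matrix undergoing Brownian motion move as a Coulomb gas. He predicted that this gas reaches equilibrium on the scale of the level spacing long before it does so globally. His prediction underlies one of the two classical routes to universality for Wigner matrices [2,3].

Joyner and Smilansky [4] proposed a discrete counterpart, in which the entries of a sign matrix are flipped one at a time. This is a random walk on a hypercube, which needs of order $N^2\log N$ steps to mix [5]. They observed that the first two moments of a step are those of Dyson's model, and derived his Fokker–Planck equation formally. On their time scales a level moves by one spacing in about $N$ steps. The derivation assumes delocalised eigenvectors and lower bounds on the gaps, and they asked whether these assumptions can be avoided.

The question is most serious when the walk starts from a prescribed graph. Its eigenvectors may be localised and its density of states may be singular on every scale. Moreover a flip is a perturbation of size one, so it can scatter strongly however few flips are made.

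Existing results make use of regularity of the deterministic part. This applies to the relaxation theorems for Gaussian noise [6,7,8] and to deformed Wigner matrices [9]. For sparse noise on its own, that is for Erdős–Rényi graphs of mean degree $d$, bulk universality was proved for $d\ge N^\epsilon$ in [10]. It was extended to $d\ge(\log N)^{2+\epsilon}$ at fixed energy by Henheik and Knowles [11], using the loop equations of [12], and to all $d\to\infty$ after energy averaging in [13]. Regular graphs of fixed degree are treated in [14].

Here we allow an arbitrary starting point. For index-averaged gap ratios we obtain GOE statistics in the following situations.

1. *Any background.* With $d\to\infty$ flips per row, they hold in any interval of length $d^{1-\epsilon}$, whatever symmetric matrix is added. This length is far greater than the size $\sqrt d$ of the noise. It agrees in exponent with the localisation threshold of the Anderson model on a tree of degree $d$ [15].
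2. *Flat backgrounds.* If $d\ge N^\epsilon$ and no site carries much more than its share of spectral weight, they hold in intervals of length $N^{1/2}d^{1/2-\epsilon}$. For sign matrices this gives the time scale of [4] up to a factor $N^\epsilon$.
3. *All graphs.* They hold for the whole spectrum after $N^{3/2+\epsilon}$ steps, with no assumption on the graph.

The Erdős–Rényi graph is the case of the walk started from the empty graph. Our conclusions are averaged, so they do not contain the fixed-energy results of [11,14].

The paper is organised as follows. Section 2 defines the walk and states the results. Section 3 treats Gaussian noise with arbitrary initial data, using a convexity property of the entropic force exerted by the eigenvectors. Section 4 shows that the flips make themselves weak scatterers. Section 5 then justifies the Fokker–Planck approximation, Section 6 completes the proofs, and Section 7 discusses what remains open.

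## 2. Random walks on Bernoulli matrices

Let $B(t)$ be an $N\times N$ symmetric matrix with zero diagonal and entries $\pm1$ elsewhere. The matrix $B(0)$ is deterministic, and each entry above the diagonal changes sign independently at rate one. For a deterministic real symmetric matrix $V$ put
$$H=V+B(t),\qquad \bar H=\mathbb EH=V+e^{-2t}B(0),\qquad d=Nt .$$
The expected number of steps is $d(N-1)/2$. A graph with adjacency matrix $A$ corresponds to $B=2A-J+I$, where $J$ is the all-ones matrix. The choice $V=0$ gives its *balanced* matrix and $V=J-I$ gives $2A$. All data may depend on $N$.

Write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues, $g_i=\lambda_{i+1}-\lambda_i$ and $r_i=g_{i+1}/g_i$. For $\phi\in C_c((0,\infty)^k)$ let $\phi_i=\phi(r_i,\dots,r_{i+k-1})$, with $\phi_i=0$ if a ratio is zero or undefined. Let $\langle\phi\rangle$ be the limit of $N^{-1}\mathbb E\sum_i\phi_i$ for the GOE, whose existence is reproved below. We say that *GOE statistics hold in an interval $\mathcal I$* if, for every $k$ and $\phi$,
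$$\frac1N\,\mathbb E\Big|\sum_{i:\lambda_i\in\mathcal I}\big(\phi_i-\langle\phi\rangle\big)\Big|\longrightarrow0 .$$
This is informative when $\mathcal I$ contains a positive fraction of the spectrum.

**Theorem 1.** *Fix $\epsilon>0$ and let $d\to\infty$ with $d\le N$. For arbitrary $V$ and $B(0)$, GOE statistics hold in every deterministic interval of length at most $d^{1-\epsilon}$.*

Let $\mu_p$ be the spectral measure of a matrix at the basis vector $\mathbf e_p$, and $\mu=N^{-1}\sum_p\mu_p$. Call the matrix *$K$-flat* if $\mu_p\le K\mu$ for all $p$. This holds if it has an orthonormal eigenbasis with $\|u\|_\infty^2\le K/N$. It holds with $K=1$ if the matrix commutes with a transitive permutation group.

**Theorem 2.** *Fix $\epsilon>0$ and let $N^\epsilon\le d\le N$. If $\bar H$ is $N^{o(1)}$-flat, GOE statistics hold in every deterministic interval of length at most $N^{1/2}d^{1/2-\epsilon}$.*

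**Corollary 3.** *Fix $\epsilon>0$ and start the walk from a graph with $M$ edges. GOE statistics hold in $\mathbb R$, for the adjacency matrix and for the balanced matrix, in each of these cases.*

1. *$d\to\infty$ and $d\ge(M/N)^{1/2+\epsilon}$. This covers all graphs once $d\ge N^{1/2+\epsilon}$.*
2. *$d\to\infty$ and the graph is strongly regular.*
3. *$d\ge N^\epsilon$ and the graph is vertex-transitive.*

*For the balanced matrix, vertex-transitivity may be replaced by $N^{o(1)}$-flatness of $B(0)$.*

*Proof.* If $d>N$, conditioning on $B(t-1)$ reduces the claim to case 1 with $d=N$. So let $d\le N$.

In case 1, $\mathbb E\operatorname{Tr}A(t)^2\le2M+Nd$. Hence all but $o(N)$ eigenvalues lie in an interval of length $d^{1-\epsilon'}$ for some $\epsilon'>0$. By interlacing the same is true of $B(t)$, and Theorem 1 applies.

In case 2, $\bar H$ has at most three distinct eigenvalues and $\mathbb E\operatorname{Tr}(H-\bar H)^2\le4Nd$. By the Hoffman–Wielandt inequality, all but $o(N)$ eigenvalues of $H$ lie within $d^{2/3}$ of these three, and Theorem 1 applies again.

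The remaining cases follow from Theorem 2 and $\operatorname{Tr}H^2\le4N^2$. ∎

The condition $d\to\infty$ is necessary in Theorem 1. For bounded $d$, the walk from the empty graph leaves a positive fraction of the vertices isolated.

The exponent $1$ in Theorem 1 cannot be increased. Take $d=N$ and $V=\operatorname{diag}(p\log^2N)_{p\le N}$. On the circle $|z-V_{pp}|=2$, the matrix $|V-z|^{-1/2}B|V-z|^{-1/2}$ has Hilbert–Schmidt norm at most $\sum_q|V_{qq}-z|^{-1}<1$. Each such circle therefore encloses exactly one eigenvalue of $H$, and all gap ratios tend to one.

### 2.1 Conventions

We may assume that $\epsilon\le1/10$. The proof bounds the number of atypical eigenvalues in $\mathcal I$, so we may also give $\mathcal I$ its maximal length. Dilates $c\mathcal I$ are concentric. Put
$$h=d^{-\epsilon/4},\qquad\kappa=h^{-1/C_0},$$
where $C_0$ is a large absolute constant chosen in Section 5. Let $W$ be an independent GOE matrix with off-diagonal variance one, and define
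$$H_s=V+e^{-2s}B(t-s)+\sqrt{1-e^{-4s}}\,W .$$
We use lengths $L$ and times $s$ in the range
$$1/N\le L\le\kappa^5|\mathcal I|/N,\qquad0\le s\le\kappa^2L^2.\tag{1}$$
Under either theorem, (1) implies $L\le1$ and $s\le td^{-\epsilon}$, and $\log|\mathcal I|\le C\log d$.

For $z=E+i\eta$ and $G=(H_s-z)^{-1}$ write
$$\rho_p=\operatorname{Im}G_{pp},\quad n_p=|G_{pp}|,\quad m=N^{-1}\operatorname{Tr}G,\quad\mathcal N=N\eta\operatorname{Im}m .$$
Note that $\mathcal N$ increases with $\eta$ and that $\int\mathcal N\,dE=\pi N\eta$. Besides the Ward identity $\sum_q|G_{pq}|^2=\rho_p/\eta$, we use three standard facts about the Stieltjes transform $f$ of a probability measure.

* **(F1)** Between points at hyperbolic distance $\log Q$, both $|f|$ and $\operatorname{Im}f$ change by a factor of at most $Q$ (Schwarz–Pick).
* **(F2)** The set $\{E:\sup_\eta\operatorname{Im}f>y\}$ has length at most $C/y$. So does $\{E:|f(E+i\eta)|>y\}$ for each fixed $\eta$.
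* **(F3)** Suppose every point $E$ of a set has an $\eta$ with $[E-\eta,E+\eta]\subset U$ and $\operatorname{Im}f(E+i\eta)\le y$. Then the set has mass at most $Cy|U|$ (Besicovitch covering).

## 3. Gaussian noise and entropic forces

For an integer $b$ let $\bar\phi_i=b^{-1}\sum_{l=0}^{b-1}\phi_{i+l}$.

**Proposition 4.** *Consider the eigenvalues of $A+\sigma W$, where $A$ is any deterministic symmetric matrix and $\sigma>0$.*

*(a) There are numbers $\alpha_b\to0$, depending only on $\phi$, such that for all sequences $A,\sigma$ and $\zeta\to0$,*
$$\limsup_{N\to\infty}\frac1N\mathbb E\sum_i\mathbf 1(g_i\le\zeta\sigma)\,|\bar\phi_i-\langle\phi\rangle|\le\alpha_b .$$

*(b) Let $\ell\le\sigma/2$, $M\ge1$ and $K\ge2$. Consider the indices $i$ for which $g_i\le\ell/(MK)$ and $[\lambda_i,\lambda_i+\ell]$ contains at most $M$ eigenvalues. Their expected number is at most $12MN/K+M$.*

### 3.1 An a priori inequality

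By scaling take $\sigma=1$. The ordered eigenvalues $x$ have density proportional to
$$\prod_{i<j}(x_j-x_i)\,e^{-|x|^2/4+U(x)},\qquad U(x)=\log\int_{O(N)}e^{\frac12\operatorname{Tr}AO\operatorname{diag}(x)O^T}dO .$$
The function $U$ is the entropy of the eigenvectors. It is convex and symmetric, so
$$D_{ij}=\partial_jU-\partial_iU\ge0\qquad(i<j).$$
Apart from smoothness, this sign is all that we use about $A$.

Fix $k\ge1$. Put $v_i=x_{i+k}-x_i$ for $i\le N-k$, and $\varphi(v)=\min(v,1)-1\le0$. We claim that
$$\mathbb E\sum_{i<j}\frac{(\varphi(v_i)-\varphi(v_j))(v_i-v_j)}{(x_j-x_i)(x_{j+k}-x_{i+k})}+\mathbb E\sum_i|\varphi(v_i)|D_{i,i+k}\le3N.\tag{2}$$
Let $C_i=\sum_{j\ne i}(x_i-x_j)^{-1}$. The density vanishes on the boundary, so integration by parts along $\partial_{i+k}-\partial_i$ gives
$$\mathbb E\big[2\varphi'(v_i)+\varphi(v_i)(C_{i+k}-C_i-v_i/2+D_{i,i+k})\big]=0 .$$
Pair the term $j$ of $C_i$ with the term $j+k$ of $C_{i+k}$. The unpaired terms contribute positively to $C_{i+k}-C_i$, whence
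$$C_{i+k}-C_i\ge\sum_{j\ne i,\;j\le N-k}\frac{v_j-v_i}{(x_i-x_j)(x_{i+k}-x_{j+k})}.$$
Multiply by $\varphi(v_i)\le0$, sum over $i$ and symmetrise. Since $2\varphi'\le2$ and $|\varphi(v)|v/2\le1/8$, we obtain (2).

All summands in (2) are non-negative. If $v_i,v_j\le1$, the $(i,j)$ summand equals $a/a'+a'/a-2$, where $a=x_j-x_i$ and $a'=x_{j+k}-x_{i+k}$.

If $v_i\le1/2$ and $\min(g_{i+k},1/2)\ge Kg_i$ with $K\ge2$, the $(i,i+1)$ summand is at least $K/4$. The reflected statement also holds. This proves (b). Indeed, unless $i$ is one of the last $M$ indices, there is a $k$ with $1\le k<M$, $v_i\le\ell$ and $g_{i+k}\ge\ell/M$, and we sum (2) over these $k$.

### 3.2 The limiting gas

Let $\omega_i$ be a fixed smooth function of $\log g_i/\log\zeta$, with values in $[0,1]$, equal to $1$ for $g_i\le\zeta$ and to $0$ for $g_i\ge\sqrt\zeta$. Define a sub-probability measure on ratio sequences by
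$$\mathbb Q_N(f)=N^{-1}\mathbb E\sum_i\omega_if\big((r_{i+j})_{j\in\mathbb Z}\big),$$
with missing ratios set to one.

Take $k=1$ in the preceding paragraph. Among adjacent gaps whose smaller member is at most $1/(2K)$, on average at most $12N/K$ pairs have a ratio outside $[1/K,K]$. Hence $\mathbb Q_N$ is tight. Also $N^{-1}\mathbb E\sum_i|\omega_{i+1}-\omega_i|\to0$, so every limit is stationary. Take a non-zero subsequential limit and normalise it to a probability measure $\mathbb Q$.

We show that $\mathbb Q$ is the ratio law of a sequence $(x_j)_{j\in\mathbb Z}$ with $x_0=0$ and stationary positive gaps, which has the following properties.

* **(A1)** The conditional mean of $g_0$ given the invariant $\sigma$-field is $1$.
* **(A2)** $\sum_{j\ge1}e_j<\infty$, where $e_j=\mathbb E\frac{(x_j-j)^2}{jx_j}=\mathbb E\frac j{x_j}-1$.
* **(A3)** For every $b$, condition on $(x_j)_{j\notin[1,b]}$ and on $x_1+\dots+x_b$. Then $(x_1,\dots,x_b)$ has a density on the resulting polytope whose logarithmic derivative along $\partial_{l+1}-\partial_l$ is
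$$C_{l+1}-C_l=\frac2{g_l}-\sum_{j\ne l,l+1}\frac{g_l}{(x_j-x_l)(x_j-x_{l+1})}.$$

We call such a law *admissible*.

*Properties (A1) and (A2).* By (2) and Fatou's lemma,
$$\sup_k\ \mathbb E_{\mathbb Q}\sum_{j\ge1}\Big(\frac{x_j-x_0}{x_{j+k}-x_k}+\frac{x_{j+k}-x_k}{x_j-x_0}-2\Big)<\infty.\tag{3}$$
The term $j=1$ shows that the partial sums $\log(g_k/g_0)$ of the stationary sequence $\log r_j$ are bounded in $L^2$. That sequence is therefore a coboundary, as one sees by taking a weak limit of Cesàro means of the sums. Thus the ratios are those of a stationary positive sequence $(g_j)$.

Average the term $j=1$ over $k$. The ergodic theorem and Fatou's lemma show that $g_0$ has a finite conditional mean, and dividing by it gives (A1). Averaging all of (3) over $k$ gives (A2).

*Distant eigenvalues.* To prove (A3) we first show that
$$\limsup_N\frac1N\mathbb E\sum_i\omega_i\min\Big(1,\sum_{|j|>R}\frac{g_i^2}{(x_{i+j}-x_i)^2}\Big)\le CR^{-1/2}.\tag{4}$$
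A term with $|x_{i+j}-x_i|\ge1/2$ is at most $C\sqrt\zeta\int_{x_i}^{x_{i+1}}(1+(x_{i+j}-E)^2)^{-1}dE$. All such terms together contribute $O(\sqrt\zeta)$.

For the other terms with $j>0$, use
$$\frac{g_i}{x_{i+j}-x_i}\le j^{-2}\sum_{l=0}^{j-1}\frac{g_i}{g_{i+l}}.$$
By (2), the left side, restricted to $x_{i+j}-x_i<1/2$, has average at most $5/j$. The square root of the sum over $2^n\le j<2^{n+1}$ therefore has average at most $5\cdot2^{-n/2}$. Negative $j$ are treated in the same way, and (4) follows.

*Property (A3).* Put $\ell=x_{i+b+1}-x_i$, $y_j=(x_{i+j}-x_i)/\ell$ and $\Sigma=\sum_{j\notin[0,b+1]}y_j^{-2}$. Let $f$ be a smooth function of finitely many $y_j$, including those with $-1\le j\le b+2$, compactly supported where they are strictly increasing. Let $f_0$ be continuous and compactly supported.

For $1\le l<b$, integrate $\omega_if(y)f_0(\Sigma)$ by parts along $\ell(\partial_{i+l+1}-\partial_{i+l})$, and average over $i$. Neither $\ell$ nor $\Sigma$ varies in this direction. Three terms vanish in the limit:

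* the quadratic potential contributes $O(\zeta)$;
* the derivative of $\omega_i$ contributes $O(1/|\log\zeta|)$;
* the force $D_{i+l,i+l+1}$ contributes $O(\sqrt\zeta)$, by (2) with $k=1$.

The Coulomb term is bounded on the support of $ff_0$ and converges by (4). In the coordinates $y$ we obtain
$$\mathbb E_{\mathbb Q}\big[\big((\partial_{l+1}-\partial_l)f+(C_{l+1}-C_l)f\big)f_0(\Sigma)\big]=0 .$$
This distributional equation identifies the conditional law on the convex polytope. Since $x_j/j\to1$, the exterior coordinates $y_j$ determine the scale in (A1). This proves (A3).

### 3.3 Stationary solution

Gibbs equations for the one-dimensional log-gas were established in [16], and a uniqueness theorem for them appears in [17]. We need a version conditioned on the centre of mass. We prove it by synchronous coupling, as in [18,19].

**Lemma 5.** *There is at most one admissible law, and it is ergodic.*

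*Proof.* Sample $x$ and $x'$ independently from two admissible laws. Freeze their coordinates outside $[1,b]$. Evolve the others by
$$dx=\Pi C(x)\,dt+\sqrt2\,\Pi\,d\beta,$$
using the same Brownian motion $\beta$, where $\Pi$ projects onto vectors with zero sum.

The conditional density $p$ is smooth on the closed polytope and vanishes on its boundary. The generator maps $-\log p$ to $-\Delta p/p\in L^1(p)$. Hence the boundary is never reached, and each law is preserved.

Let $u=\Pi(x-x')$ and
$$F_i=\sum_{j\notin[1,b]}\Big(\frac1{x_i-x_j}-\frac1{i-j}\Big),$$
and define $F_i'$ likewise. The interaction of an interior pair contributes $-(u_i-u_j)^2/((x_i-x_j)(x_i'-x_j'))$ to $\frac12\frac d{dt}|u|^2$. Keeping only neighbouring pairs,
$$\frac12\frac d{dt}|u|^2\le-\sum_{i=1}^{b-1}\frac{(g_i-g_i')^2}{g_ig_i'}+\sum_{i=1}^b|u_i|\,(|F_i|+|F_i'|).\tag{5}$$
Restrict to the event $\Omega=\{x_{b+1},x'_{b+1}\le2b\}$, whose probability tends to one. On it $|u_i|\le4b$.

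The function $(a,l)\mapsto(a-l)^2/a$ is subadditive, so the sequence $le_l$ is subadditive. Averaging over the splittings of $l$ gives $le_l\le2\sum_je_j$. Consequently $\|\mathbf 1_\Omega u_i\|_2\le C\sqrt b$ at all times.

A term of $F_i$ at index distance $j$ is distributed, up to sign, as $1/x_j-1/j$. Split it according to whether $x_j\ge j/2$. The first part has $L^2$ norm at most $\sqrt{2e_j}/j$, and the second has $L^1$ norm at most $4e_j/j$.

If $i$ is at index distance $n$ from the exterior, the first parts sum to $o(n^{-1/2})$ in $L^2$, by (A2) and Cauchy–Schwarz. They thus contribute $o(b)$ to the expectation of the last sum in (5).

There are at most $2j$ interior–exterior pairs at index distance $j$. So the second parts with $j>R$ contribute at most $Cb\sum_{j>R}e_j$. Those with $j\le R$ contribute $o(b)$, because $\mathbf 1_\Omega u_i/b$ is bounded and tends to zero in $L^2$, while $1/x_j$ is integrable.

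The last sum in (5) therefore has expectation $o(b)$ on $\Omega$, uniformly in time. Since $|u|^2\le16b^3$ there, integrating (5) over a long time gives a time at which
$$\mathbb E\,\mathbf 1_\Omega\sum_i\frac{(g_i-g_i')^2}{g_ig_i'}=o(b).$$
For a uniformly chosen $i$ and fixed $l$, we then have $g_{i+l}/g'_{i+l}\to1$ in probability. By stationarity the two laws coincide.

Finally, an invariant event is almost surely determined by $(g_j)_{j>b}$. Conditioning on it preserves admissibility, so the law is ergodic. ∎

For $A=0$, all but $o(N)$ gaps are at most $N^{-1/4}$. Thus $\mathbb Q$ exists and is the limiting ratio law of the GOE. Proposition 4(a) follows with $\alpha_b=\mathbb E_{\mathbb Q}|\bar\phi_0-\langle\phi\rangle|$, which tends to zero by ergodicity. ∎

## 4. Weak scattering

A flip at $(p,q)$ can be treated perturbatively when $G_{pp}G_{qq}$ and $G_{pq}$ are small. Call a site *strong* at $E+iL$ if $n_p>h$. Put $T=dNL$ and
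$$S_L(E)=L\sum_{p\text{ strong}}\big(\rho_p+\min(n_p,T)\big).$$
Let $\mathcal A_L$ be the set of $E\in3\mathcal I$ for which $[E-3L,E+3L]$ contains at least $\kappa^3/2$ eigenvalues. Note that $|\mathcal A_L|\le NL$.

**Proposition 6.** *Assume the hypotheses of Theorem 1 or Theorem 2, and (1). For large $N$ the matrix $H_s$ has the following properties.*

*(a) $\displaystyle\mathbb E\int_{\mathcal A_L}\min(1,S_L)\,dE\le h^{1/2}NL$.*

*(b) The expected number of eigenvalues in $\mathcal I$ having at least $\kappa^3$ eigenvalues within distance $1/N$ is at most $h^{1/2}N$.*

### 4.1 Arbitrary starting points

Assume the hypotheses of Theorem 1 and condition on $W$. Then $H_s$ is a deterministic matrix plus off-diagonal entries $\pm a\xi_{pq}$ with deterministic signs. Here $1\le a\le2$, and the $\xi_{pq}$, $p<q$, are independent Bernoulli variables of mean $\theta\le1/2$, with $d/4\le N\theta\le d$.

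Let $\gamma_p=\operatorname{Im}(-1/G_{pp})=\rho_p/n_p^2$. We have $\gamma_p\ge\eta$ and $n_p\le1/\gamma_p$. Let $\beta(z)$ be the fraction of sites with $\gamma_p<1/h$, and put
$$w(z)=\frac1N\sum_p\frac{\rho_p}{1+\rho_p},\qquad w_0=d^{-1+\epsilon/2},\qquad w_*(\eta)=\max\Big(w_0,\frac\kappa{N\eta}\Big).$$
By concavity, $w$ obeys the same comparison (F1) as $\operatorname{Im}m$.

The next lemma says that a site leaks quickly whenever enough spectral weight is spread out. Related ideas give absolutely continuous spectrum on Galton–Watson trees [20].

**Lemma 7.** *For $1/N\le\eta\le1/h$,*
$$\mathbb P\big(w(z)\ge w_*(\eta),\ \beta(z)>d^{-10}\big)\le d^{-20}(N\eta)^{-1/4}.$$

*Proof.* Let $k=1$ if $N\eta\le d^{100}$, and $k=\lfloor\log(N\eta)/(100\log d)\rfloor$ otherwise. Remove a set $\mathcal K$ of $k$ sites, and let $G'$ be the resolvent of the minor.

After padding by zeros, $G-G'$ has rank at most $k$ and trace norm at most $2k/\eta$. So $w\ge w_*$ implies $w'\ge w_*/2$ for the minor. Condition on such a minor.

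Regard $Q=\sqrt\eta\,G'$ as a real-linear map. Then $\|Q\|\le\eta^{-1/2}$ and $\|Q\mathbf e_q\|^2=\rho_q'$. Let $X_p$, $p\in\mathcal K$, be the removed columns restricted to $\mathcal K^c$. They are independent.

We use Fourier's method for small-ball probabilities. For a fixed vector $y$, write $e^{-h\|\cdot\|^2}$ as the characteristic function of $\sqrt{2h}\,\mathbf g$, with $\mathbf g$ a standard Gaussian vector. Averaging over $X_p$ gives
$$\mathbb Ee^{-h\|y+QX_p\|^2}\le\mathbb E_{\mathbf g}e^{-\theta Z/2},\qquad Z=\sum_q\big(1-\cos(a\sqrt{2h}\langle\mathbf g,Q\mathbf e_q\rangle)\big).$$
Here $\mathbb EZ=\sum_q(1-e^{-a^2h\rho_q'})\ge hNw'$, and $\sqrt Z$ is $2\sqrt{h/\eta}$-Lipschitz in $\mathbf g$. By Gaussian concentration, $Z\ge hNw_*/8$ except with probability $e^{-cN\eta w_*}\le e^{-c\kappa}$. Since $dhw_0=1/h\ge\kappa$, we conclude that
$$\mathbb P\big(\|y+QX_p\|^2\le2/h\big)\le e^{-c\kappa}.\tag{6}$$

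The restriction of $G\mathbf e_p$ to $\mathcal K^c$ is $-G'\sum_{l\in\mathcal K}X_lG_{lp}$. The Ward identity therefore gives
$$\gamma_p\ge\Big\|QX_p+\sum_{l\ne p}c_lQX_l\Big\|^2,\qquad c_l=G_{lp}/G_{pp}.$$
When $k=1$, the lemma now follows from (6) and Markov's inequality.

For $N\eta>d^{100}$, let $Y_p=Q(X_p-\mathbb EX_p)$. Let $\Pi_p$ be the orthogonal projection onto the real span of $Q\mathbb EX_p$ and of $QX_l,\,iQX_l$ for $l\ne p$. Then
$$\gamma_p\ge\|Y_p\|^2-\|\Pi_pY_p\|^2,\qquad\mathbb E\|\Pi_pY_p\|^2\le8kd/(N\eta).$$
The $Y_p$ are independent. By (6), the probability that $\gamma_p<1/h$ for every $p\in\mathcal K$ is at most $e^{-c\kappa k}+8k^2d/(N\eta)$.

If $\beta>d^{-10}$, a uniformly chosen $\mathcal K$ has this property with probability at least $d^{-11k}$. As $d^{100k}\le N\eta<d^{200k}$, the probability in the lemma is at most
$$d^{11k}\big(e^{-c\kappa k}+8k^2d/(N\eta)\big)\le(N\eta)^{-0.8},$$
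which suffices. ∎

To iterate the lemma we need a lower bound on $w$. We get one from a damped version of the spectral measure. The function
$$R_p=\frac{G_{pp}}{1-iG_{pp}}$$
is the Stieltjes transform of a probability measure $\nu_p$, and $|R_p|\le1$. Thus $\nu_p$ has density at most $1/\pi$. Put $\nu=N^{-1}\sum_p\nu_p$ and $u=N^{-1}\sum_p\operatorname{Im}R_p$. If $\gamma_p\ge1/h$, then
$$\rho_p/2\le\operatorname{Im}R_p\le2\rho_p/(1+\rho_p).$$
Hence $u\le2w+\beta$.

*Descent to the scale of the spacing.* Let $\ell(E)$ be the smaller of $\kappa/(Nw_0)$ and the least $r$ with $N\nu[E-r,E+r]=\kappa^2$. This function is $1$-Lipschitz and takes values in $[\kappa^2/N,d/N]$. Let $\eta_j=2^{-j}/h$, and define two subsets of $7\mathcal I$.

* $\mathcal E_0$ consists of those $E$ with $u(E+i\eta)<\kappa w_0$ for some $\eta\in[\ell(E),1/h]$. By (F3), $\nu(\mathcal E_0)\le C\kappa w_0|\mathcal I|\le h$.
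* $\mathcal E_1$ consists of those $E$ for which the event of Lemma 7 occurs at some $E+i\eta_j$ with $\eta_j\ge1/N$. Then $\mathbb E\nu(\mathcal E_1)\le\mathbb E|\mathcal E_1|\le h$.

Let $E\in7\mathcal I$ lie in neither set. By the definition of $\ell$, we have $u\ge\kappa w_*(\eta)/2$ for $\eta\in[\ell(E),1/h]$. We claim that
$$\beta(E+i\eta_j)\le d^{-10},\qquad w(E+i\eta_j)\ge\kappa w_*(\eta_j)/5\qquad\text{whenever }\eta_j\ge\ell(E).\tag{7}$$
For $j=0$ we have $\beta=0$. At each scale, the first inequality implies the second through $u\le2w+\beta$. The second gives $w\ge w_*$ at the next scale, by (F1). Since $E\notin\mathcal E_1$, the first inequality then holds at that scale. This proves (7).

*A sum rule.* Suppose $f$ is supported in an interval of length $\ell$, with $|f^{(j)}|\le C\ell^{-j}$ for $j\le3$. Suppose $z$ is within $C\ell$ of this interval and $\operatorname{Im}z\asymp\ell$. Then
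$$|\mu_p(f)-\nu_p(f)|\le C\ell\,|G_{pp}(z)|^2.\tag{8}$$
To see this, use the Helffer–Sjöstrand formula with an extension satisfying $|\bar\partial\tilde f(x+iy)|\le Cy^2\ell^{-3}$. By (F1), at $x+iy$ we have $|G_{pp}-R_p|\le|G_{pp}|^2\le C(\ell/y)^2|G_{pp}(z)|^2$, and (8) follows.

Take a Whitney partition of unity $(f_k)$ adapted to $\ell$ [21]. Each $f_k$ is supported in a *cell* $I_k$ with centre $c_k$ and length $\ell_k=\ell(c_k)$. The cells have bounded overlap, and $|f_k^{(j)}|\le C_j\ell_k^{-j}$. Note that $N\nu(I_k)\le\kappa^2$.

Let $\chi_1$ be a cutoff on the scale $|\mathcal I|$, equal to one on $5\mathcal I$ and supported in $6\mathcal I$. Consider only the cells meeting $6\mathcal I$. Call a cell *good* if it contains a point $E\notin\mathcal E_0\cup\mathcal E_1$. In that case choose $z_k=E+i\eta_j$ with $\ell(E)\le\eta_j\le2\ell(E)$. Call the pair $(k,p)$ *regular* if $I_k$ is good and $\gamma_p(z_k)\ge1/h$.

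For regular pairs $n_p(z_k)^2\le2h\operatorname{Im}R_p(z_k)$. So (8) gives
$$\frac1N\sum_{\text{regular}}|(\mu_p-\nu_p)(\chi_1f_k)|\le Ch\sum_k\ell_ku(z_k)\le Ch\log d.\tag{9}$$
The last step uses $\int\ell(x)\big((x-y)^2+\ell(x)^2\big)^{-1}dx\le C\log d$, which follows from $1/N\le\ell\le d/N$.

By (7), the $\nu$-mass of the irregular pairs, $N^{-1}\sum\nu_p(\chi_1f_k)$, is at most $\nu(\mathcal E_0\cup\mathcal E_1)+Cd^{-10}|\mathcal I|$. Applying (8) to $\chi_1$ gives $|(\mu-\nu)(\chi_1)|\le C/|\mathcal I|$. Subtracting the regular pairs and using (9), we find that the irregular pairs also have small $\mu$-mass, namely at most $Ch\log d$ in expectation.

Call a cell *crowded* if $N\mu(\chi_1f_k)>2\kappa^2$. In such a cell $\mu(\chi_1f_k)\le2(\mu-\nu)(\chi_1f_k)$, so the crowded cells obey the same mass bound. Let $\mu_p^*$ be the sum of $\chi_1f_k\mu_p$ over all $k$ such that $(k,p)$ is irregular or $I_k$ is crowded. With $\mu^*=N^{-1}\sum_p\mu_p^*$, we have shown that
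$$\mathbb E\mu^*(\mathbb R)\le Ch\log d.\tag{10}$$

*Proof of Proposition 6 in this case.* For regular pairs $\mu_p(I_k)\le C\ell_k\le Cd/N$. Hence, at any point $E+iL$ with $E\in3\mathcal I$, we have $\rho_p\le Cd+\rho_p^*$, where $\rho_p^*$ is the contribution of $\mu_p^*$.

Let $E\in\mathcal A_L$. Suppose first that $[E-3L,E+3L]$ meets a good cell with $\ell_k\le L$. Then (7) and (F1) give $w(E+iL)\ge w_*(L)$. Outside the event of Lemma 7 there are at most $d^{-10}N$ strong sites. Since $NL\le d$ and $T\le d^2$, this gives
$$S_L\le Cd^{-7}+L\sum_p\rho_p^*.$$
The last term has integral $\pi NL\mu^*(\mathbb R)$. The event of Lemma 7 adds at most $3|\mathcal I|d^{-20}$ to the expected integral in (a).

Otherwise the window meets only $O(1)$ good cells, as each has length greater than $L$. Its $\mu$-mass not accounted for by $\mu^*$ is then at most $C\kappa^2/N$. So its $\mu^*$-mass is at least $1/N$. The set of such $E$ has length at most $6NL\mu^*(\mathbb R)$, and (10) proves (a).

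An interval of length $2/N$ also meets only $O(1)$ cells. If it contains $\kappa^3$ eigenvalues, at least half of its mass belongs to $\mu^*$. A covering argument and (10) prove (b). ∎

### 4.2 Flat starting points

Assume the hypotheses of Theorem 2, with $K=N^{o(1)}$, and put $\Theta=d^{1/20}$. We use random characteristics in the manner of [22]. A characteristic flow driven by Bernoulli jumps was introduced in [11].

Let $M_r=V+e^{-2(t-r)}B(r)$ for $r\le t-s$. Continue it on $[t-s,t]$ by a GOE Brownian motion of off-diagonal variance rate $a_r^2$, where $a_r=2e^{-2(t-r)}$. Then $M_r$ is a martingale, $M_0=\bar H$, and $M_t$ has the law of $H_s$. Write $G^r$ and $m^r$ for its resolvent and normalised trace. Let $z_r$ solve
$$\dot z_r=-a_r^2\operatorname{Tr}G^r(z_r),\qquad\eta_r=\operatorname{Im}z_r .$$

**Lemma 8.** *With probability at least $1-N^{-10}$, the following holds for every $z_0$ within $2N^4$ of $\mathcal I$. Put $\rho=\operatorname{Im}m^0(z_0)$, and suppose that*
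$$\rho\le d^{-1/3},\qquad\max_{p,q}|G^0_{pq}(z_0)|\le\Theta^2\rho.\tag{11}$$
*Then $\max_{p,q}|G^r_{pq}(z_r)-G^0_{pq}(z_0)|\le\rho/10$ for as long as $N\eta_r\rho\ge\kappa/4$.*

*Proof.* Fix $z_0$, and stop when the deviation first reaches $\rho/20$. Until then all entries of $G$ are at most $\mathsf h=2\Theta^2\rho$, and flatness gives $\rho_p\le2K\rho$. Moreover $-\dot\eta_r\asymp N\rho$.

The second-order part of the generator applied to $G$ is $a_r^2(G^2\operatorname{Tr}G+G^3)$. During the jump phase there is also the correction $-2a_r^2\sum_lG_{ll}G\mathbf e_l\mathbf e_l^TG$. The motion of $z_r$ cancels $G^2\operatorname{Tr}G$.

By the Ward identity, the remaining drift of an entry, including all higher orders of the resolvent expansion, is at most
$$CK\rho\,\big(\eta^{-2}+\mathsf h\eta^{-1}+N\mathsf h^2\eta^{-1}\big).$$
Its time integral is at most $CK\big(\rho/\kappa+(\mathsf h/N+\mathsf h^2)\log N\big)=o(\rho)$.

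The martingale part has jumps of size at most $C\mathsf h^2\le d^{-1/10}\rho$. Its predictable quadratic variation grows at rate at most $C(K\rho/\eta)^2+CN\mathsf h^4K\rho/\eta$. It therefore totals at most $CK^2\rho^2/\kappa$.

Freedman's inequality [23] bounds the probability of a deviation $x$ by $2\exp(-x^2/(2v+2cx))$, when the variation is at most $v$ and the jumps are at most $c$. The probability of stopping is thus at most $e^{-\sqrt\kappa}$.

The same argument works if the constants in the hypotheses are relaxed by a factor of two. Since $|\partial z_r/\partial z_0|\le\eta_0/\eta_r$, a union bound over a grid of mesh $N^{-100}$ gives the result for all $z_0$. ∎

From now on, unlabelled quantities refer to $M_t$. Define
$$\rho^\sharp(E+i\eta)=\max\Big(N^{-4},\sup_{\eta\le\eta'\le N^4}\operatorname{Im}m(E+i\eta')\Big).$$
Call $E\in4\mathcal I$ *exceptional* if $\operatorname{Im}m<\rho^\sharp/\Theta$ at $E+i\eta$ for some $\eta\in[1/N,N^4]$.

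Suppose this happens with the supremum in $[y,2y)$. By (F1), the interval $[E-\eta,E+\eta]$ lies in $\{\sup_{\eta'}\operatorname{Im}m\ge y/3\}$. By (F2) and (F3), such $E$ have $\mu$-mass at most $C/\Theta$. The case $\rho^\sharp=N^{-4}$ gives the same bound directly from (F3). Summing over dyadic $y$, the exceptional set has mass at most $C\Theta^{-1}\log N\le h$.

Fix a non-exceptional $E$. Let $z_0$ be obtained by running the characteristic backwards from $z_t=E+i\eta$. We decrease $\eta$ continuously from $N^4$ for as long as $\mathcal N(E+i\eta)\ge\kappa$.

At $\eta=N^4$, condition (11) and $N\eta\rho\ge\kappa/4$ hold. Indeed the resolvent entries are at most $N^{-4}$, we have $\operatorname{Im}m\ge N^{-4}/\Theta$, and $\|M_t-M_0\|\le N^2$ with overwhelming probability.

Suppose these conditions hold on $[\eta,N^4]$. On this segment Lemma 8 gives $|\operatorname{Im}m-\rho|\le\rho/10$ and $\rho_p\le3K\operatorname{Im}m$. It also gives $\eta_0\ge cd\rho$. As $\rho\le1/\eta_0$, it follows that $\rho\le Cd^{-1/2}$. A dyadic decomposition yields
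$$|G_{pq}(E+i\eta)|\le\max_l\int\frac{d\mu_l(x)}{|x-E-i\eta|}\le CK\rho^\sharp\log N\le CK\Theta\rho\log N .$$
Using Lemma 8 once more, all the conditions hold with room to spare, so they persist. In particular $\operatorname{Im}m<1$ throughout, and the descent ends above $\eta=1/N$. We conclude that
$$\max_pn_p(E+i\eta)\le d^{-1/3}\qquad\text{whenever }\eta\le N^4\text{ and }\mathcal N(E+i\eta)\ge\kappa.\tag{12}$$

If $E\in\mathcal A_L$ and its window contains a non-exceptional eigenvalue, then (12) and (F1) give $S_L(E)=0$. The remaining $E\in\mathcal A_L$ have total length at most $6hNL$. This proves (a). By (12), every eigenvalue counted in (b) is exceptional. This completes the proof of Proposition 6. ∎

## 5. The Fokker–Planck approximation

Write $X\preceq Y$ if $|X|\le\kappa^CY$ for large $N$, with $C$ independent of $C_0$. Fix $L$ as in (1). Resolvents are evaluated at $E+iL$ unless stated otherwise.

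Consider $\preceq1$ quantities of the form
$$X_j(E)=\int L\operatorname{Im}\operatorname{Tr}G(E+L\zeta)\,\alpha_j(d\zeta).$$
Here each $\alpha_j$ is a positive measure of mass $\preceq1$, supported where $|\zeta|\preceq1$, $\operatorname{Im}\zeta>0$ and $1/\operatorname{Im}\zeta\preceq1$. Let $F$ be smooth, with all derivatives of order at most three, including $F$ itself, $\preceq1$. Assume that $F(X(E))=0$ unless
$$\mathcal N(E+iL)\le2\kappa^6\quad\text{and}\quad[E-3L,E+3L]\text{ contains at least }\kappa^3\text{ eigenvalues}.\tag{13}$$

We need one further cutoff. Put
$$\Lambda(E)=L\sum_v\psi(G_{vv}),\qquad\psi(g)=\frac{|g|}{1+|g|/T},\qquad\Lambda_0=h^{-1/6}.$$
By (F2),
$$\int_{3\mathcal I}\Lambda\,dE\le CNL\log d.\tag{14}$$
Let $\omega$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\chi$ be a cutoff on the scale $|\mathcal I|$, equal to $1$ on $2\mathcal I$ and supported in $3\mathcal I$. Our observable is
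$$\Phi=\frac1{NL}\int\chi(E)\Psi(E)\,dE,\qquad\Psi=F(X)\,\omega(\Lambda/\Lambda_0).$$

**Proposition 9.** *If $C_0$ is large enough, then $\mathbb E\Phi(H)-\mathbb E\Phi(H_{\kappa^2L^2})\to0$, uniformly in $L$.*

### 5.1 Evaluation of moments

Let $\partial_{pq}$ differentiate in the direction $\Delta^{pq}=\mathbf e_p\mathbf e_q^T+\mathbf e_q\mathbf e_p^T$. A flip adds $a_{pq}\Delta^{pq}$ to $H_s$, where $a_{pq}=-aB_{pq}(t-s)$ and $a=2e^{-2s}$.

As noticed in [4], these increments sum to a multiple of $B$, and their squared sizes are deterministic. Differentiating in $s$ and integrating $W$ by parts therefore gives
$$\frac d{ds}\mathbb E\Psi=-\mathbb E\mathcal R,\qquad\mathcal R=\sum_{p<q}\mathcal R_{pq}-\frac{a^2}4\sum_p\partial_{pp}^2\Psi,$$
$$\mathcal R_{pq}=\Psi(H_s+a_{pq}\Delta^{pq})-\Psi-a_{pq}\partial_{pq}\Psi-\tfrac12a^2\partial^2_{pq}\Psi .$$

A flip has rank two, so it changes eigenvalue counts, $\mathcal N$ and $\Lambda$ by at most four. Thus, for $E\in3\mathcal I$, we have $\mathcal R=0$ unless
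$$E\in\mathcal A_L,\qquad\mathcal N\le3\kappa^6,\qquad\Lambda\le3\Lambda_0 .$$
We assume these conditions from now on. In particular $\sum_p\rho_p\preceq1/L$ and $\sum_{p,q}|G_{pq}|^2\preceq L^{-2}$.

For a pair $(p,q)$ put
$$\bar\rho=\sqrt{\rho_p\rho_q},\qquad\tau=|G_{pq}|+\sqrt{n_pn_q},\qquad k_{pq}=L\sum_v\frac{|G_{vp}G_{vq}|^2}{\rho_v}.$$
By the Ward identity, $\sum_{p,q}k_{pq}\preceq L^{-2}$. At every point $E+L\zeta$ in use, (F1) shows that $\rho_p$ and $n_p$ change by factors $\preceq1$, and $G_{pq}$ changes by $\preceq\bar\rho$.

*Linear and higher terms.* Measure changes of $(G_{vv})_v$ in the norm $L\sum_v|\cdot|$. The first-order term of the resolvent expansion is $\preceq\bar\rho$. The term of order $j$ is at most $(\kappa^C\tau)^j$. Indeed, summation over $v$ closes a cycle in which diagonal factors at $p$ and at $q$ occur equally often.

The function $\psi$ is $1$-Lipschitz, and its first-order Taylor remainder is at most $C|\delta g|^2/|g|$. Suppose that $\tau\le\kappa^{-C}$ for a suitable $C$, so that the expansion converges. Then the first-order remainder of $\Lambda$, and also $\partial_{pq}^2\Lambda$, are $\preceq y_{pq}+\tau^3$, where
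$$y_{pq}=k_{pq}+\rho_pn_q+n_p\rho_q+\bar\rho|G_{pq}| .$$
The derivative of $\Psi$ with respect to $\Lambda$ is $\preceq\iota$, where $\iota=\mathbf 1(\Lambda\ge\Lambda_0)/\Lambda_0$. For such pairs Taylor's formula gives
$$\mathcal R_{pq}\preceq\tau^3+(\tau+\iota)\,y_{pq}.\tag{15}$$

*Quadratic terms.* We have
$$\tfrac12\partial_{pq}^2G_{vv}=G_{vp}^2G_{qq}+G_{vq}^2G_{pp}+2G_{vp}G_{vq}G_{pq}.$$
For a function $c(z)$, let $\mathcal D_p[c]$ be the first variation of $\Psi$ when every $G_{vv}(z)$ is varied by $c(z)G_{vp}(z)^2$. This is real-linear in $c$, and
$$\mathcal D_p[c]\preceq\rho_p\sup_z|c(z)|,\qquad\sum_p\mathcal D_p[1]=\partial_E\Psi .$$
For every pair $p<q$,
$$\mathcal R_{pq}+a^2\big(\mathcal D_p[G_{qq}]+\mathcal D_q[G_{pp}]\big)\preceq|G_{pq}|^2+\bar\rho^2+\min(1,n_pn_q)+\iota k_{pq}.\tag{16}$$
Indeed, the other parts of $\partial_{pq}^2\Psi$ are $\preceq\bar\rho^2+\bar\rho|G_{pq}|+\iota k_{pq}$. The first-order remainder of $\Psi$ is $\preceq\tau^2+\iota k_{pq}$ when $\tau\le\kappa^{-C}$. Otherwise it is $\preceq1+\bar\rho$, and then $1\preceq|G_{pq}|^2+\min(1,n_pn_q)$.

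The diagonal term $-\frac{a^2}4\partial_{pp}^2\Psi+a^2\mathcal D_p[G_{pp}]$ obeys the bound (16) as well.

### 5.2 Error estimates

The terms $\iota k_{pq}$ sum to $\preceq\iota L^{-2}$. We divide the rest into four contributions. A site that is not strong is called *weak*.

1. *Both sites weak and $|G_{pq}|\le2h^{1/2}$.* Here $\tau\le3h^{1/2}$. Over these pairs $\sum\tau^2\preceq\Lambda_0^2L^{-2}$ and $\sum y_{pq}\preceq\Lambda_0L^{-2}$. By (15) the contribution is
$$\preceq L^{-2}\big(h^{1/6}+\mathbf 1(\Lambda\ge\Lambda_0)\big).$$
The diagonal terms at weak sites add $\preceq h/L\le hL^{-2}$.

2. *Both sites weak and $|G_{pq}|>2h^{1/2}$.* The remaining terms in (16), including those with $\mathcal D$, are $\preceq|G_{pq}|^2$. Raising the imaginary part from $L$ to $Lh^{-1/2}$ changes $G_{pq}$ by at most $\bar\rho h^{-1/2}\le h^{1/2}$. The contribution is therefore
$$\preceq P(E)=\sum_{p,q}|G_{pq}(E+iLh^{-1/2})|^2,\qquad\text{and}\qquad\int P\,dE=\pi h^{1/2}N/L .$$

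3. *At least one strong site, leaving aside the terms $\mathcal D_p[G_{qq}]$ with $q$ strong.* The sums of $|G_{pq}|^2$ and $\bar\rho^2$ are $\preceq S_LL^{-2}$. At most $2\Lambda/(LT)$ sites have $n_p>T$, so
$$\sum\min(1,n_pn_q)\le C\Lambda(S_L+1/d)L^{-2}.$$
The terms $\mathcal D_p[G_{qq}]$ with $p$ strong and $q$ weak sum to $\preceq S_L\Lambda L^{-2}$.

4. *The drift created by strong sites.* What is left is $-a^2\sum_p\mathcal D_p[c]$, with $c(z)=\sum_{q\text{ strong}}G_{qq}(z)$. This need not be small, but it is nearly a translation. With $R_q=G_{qq}/(1-iG_{qq})$, put
$$v(E)=\operatorname{Re}\sum_q(G_{qq}-R_q).$$
We have $|G_{qq}-R_q|\le n_q^2$ and $|R_q|\le\min(1,n_q)$. Hence $c(z)-v\preceq(S_L+h\Lambda)/L$ at all points in use, and
$$\sum_p\mathcal D_p[c]-v\,\partial_E\Psi\preceq(S_L+h\Lambda)L^{-2}.$$
We integrate $\chi v\,\partial_E\Psi$ by parts in $E$. On the support of $\Psi$,
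$$|v'|\le\frac CL\sum_q\rho_q\min(1,n_q)\preceq(h+S_L)L^{-2}.$$
Moreover $\int|\chi'v|\,dE\le C|\mathcal I|^{-1}\int\sum_qn_q^2\,dE\le CN/(L|\mathcal I|)$.

Under our assumptions $S_L\preceq\Lambda_0\min(1,S_L)$. Collecting the four contributions and using $|\mathcal A_L|\le NL$, (14) and Proposition 6(a), we obtain
$$\frac d{ds}\mathbb E\Phi(H_s)\preceq L^{-2}\Big(h^{1/6}+\frac{\log d}{\Lambda_0}+\Lambda_0^2h^{1/2}\Big)\preceq h^{1/6}L^{-2}.$$
Integration over $s\le\kappa^2L^2$ gives $\kappa^Ch^{1/6}$. This tends to zero once $C_0>6C$, which proves Proposition 9. ∎

## 6. Spectral statistics

We now prove Theorems 1 and 2 together. Fix $\phi$, $b$ and $\delta>0$. Call an index $i$ *atypical* if $|\bar\phi_i-\langle\phi\rangle|>2\delta$. The average $\bar\phi_i$ depends only on $\lambda_i,\dots,\lambda_{i+b'}$, where $b'=b+k$.

Call $i$ *robust at scale $L$* if
$$|\bar\phi_i-\langle\phi\rangle|\le\delta,\qquad\lambda_{i+b'+1}-\lambda_{i-1}\le L,\qquad g_{i-1},\dots,g_{i+b'}\ge\kappa^{-13}L .$$

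### 6.1 Choice of observable

Put $\Delta=\kappa^{-14}L$. Take $X_0=\mathcal N(E+iL)$ and
$$X_j=\frac1\pi\int_{E-5L}^{E-5L+j\Delta}\operatorname{Im}\operatorname{Tr}G(x+i\kappa^{-21}L)\,dx,\qquad1\le j\le10\kappa^{14}.$$
Suppose that $X_0\le2\kappa^6$. Then a difference $X_j-X_{j'}$ lies, up to $O(1/\kappa)$, between the numbers of eigenvalues in the corresponding interval shrunk and enlarged by $\Delta$.

Now take two such spectra whose vectors $X$ differ by at most $1/5$ in the supremum norm. It follows that:

> (∗) Every subinterval of $[E-4L,E+4L]$ contains no more points of one spectrum than its $3\Delta$-neighbourhood contains of the other.

Call a spectrum *eligible* at $E$ if $X_0\le\kappa^6$ and $[E-2L,E+2L]$ contains at least $\kappa^3$ of its points. Let $F_0(\xi)$ be the largest number of atypical points in $[E,E+L]$, over all eligible spectra with $\|X-\xi\|_\infty<1/10$. Put $F_0(\xi)=0$ if there is no such spectrum. By translation invariance $F_0$ does not depend on $E$, and $0\le F_0\le2\kappa^6$.

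Let $F$ be the convolution of $F_0$ with a smooth product kernel supported in $(-1/10,1/10)$ in each coordinate. Its derivatives satisfy the requirements of Section 5, and (∗) gives (13). It has two further properties.

* For an eligible spectrum, $F(X(E))$ is at least the number of atypical points in $[E,E+L]$.
* For any spectrum, $F(X(E))$ is at most the number of non-robust points in $[E-L,E+2L]$.

The first is immediate. For the second, take an eligible spectrum whose vector is within $1/5$ of the given one. By (∗) and Hall's theorem, its atypical points in $[E,E+L]$ can be matched injectively to given eigenvalues within distance $3\Delta$.

Suppose a matched index $i$ were robust. By (∗), the eligible spectrum would have exactly one point within $3\Delta$ of each of $\lambda_i,\dots,\lambda_{i+b'}$, and no others in between. The corresponding gap ratios would agree up to a factor $1+O(1/\kappa)$. The point matched to $i$ would then not be atypical, a contradiction.

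### 6.2 The Gaussian side

The matrix $H_{\kappa^2L^2}$ has an independent GOE component with $\sigma\ge\kappa L$. By the second property of $F$, the quantity $N\Phi$ is at most three times the number of non-robust indices $i$ such that $[\lambda_i-5L,\lambda_i+5L]$ contains between $\kappa^3$ and $C\kappa^6$ eigenvalues. There are three ways for such an index to fail.

First, $\lambda_{i+b'+1}-\lambda_{i-1}$ may exceed $L$ or be undefined. Partition the line into intervals of length $L$. Only $O(N/\kappa^3)$ of them contain an index under consideration, and each accounts for at most $b'+2$ such failures.

Second, the span may be at most $L$ while one of the gaps is below $\kappa^{-13}L$. Proposition 4(b), with $\ell=L$, $M=C\kappa^6$ and $K=\kappa^{13}/M$, bounds the expected number of these indices by $o(N)$.

Third, we may have $g_i\le\sigma/\kappa$ and $|\bar\phi_i-\langle\phi\rangle|>\delta$. Proposition 4(a), applied conditionally on the walk, bounds the expected number by $(\alpha_b/\delta+o(1))N$.

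Together with Proposition 9, this gives
$$\mathbb E\Phi(H)\le3\alpha_b/\delta+o(1).\tag{17}$$

### 6.3 Summation over scales

Let $L_j=\kappa^j/N$. Assign an eigenvalue $\lambda\in\mathcal I$ of $H$ to the class $j$, where $j\ge0$ is the least integer such that $[\lambda-L_j,\lambda+L_j]$ contains at least $\kappa^3$ eigenvalues.

Class $0$ has expected size $o(N)$, by Proposition 6(b). The classes with $L_j>\kappa^5|\mathcal I|/N$ contain at most $N/\kappa+\kappa^3$ eigenvalues in total. The number of remaining classes is bounded by a constant $C(\epsilon)$.

Fix one of them and put $L=L_j$. By the minimality of $j$, an interval of length $L$ contains at most $2\kappa^4$ members of the class. By Markov's inequality and (14), the set of $E\in3\mathcal I$ with $\mathcal N>\kappa^6$ or $\Lambda>\Lambda_0$ has length $o(NL/\kappa^4)$.

For every other $E$ such that $[E,E+L]$ contains a member of the class, the spectrum is eligible. Then $\Psi(E)$ is at least the number of atypical points in $[E,E+L]$. Integrating over $E$, the class has at most $N\Phi(H)+o(N)$ atypical members.

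By (17), the expected number of atypical indices with $\lambda_i\in\mathcal I$ is at most $(C(\epsilon)\alpha_b/\delta+o(1))N$. Replacing $\phi_i$ by $\bar\phi_i$ changes a sum over consecutive indices by $O(b)$. Therefore
$$\limsup_{N\to\infty}\frac1N\mathbb E\Big|\sum_{\lambda_i\in\mathcal I}(\phi_i-\langle\phi\rangle)\Big|\le2\delta+C(\epsilon,\phi)\,\alpha_b/\delta .$$
Let $b\to\infty$ and then $\delta\to0$. This proves Theorems 1 and 2. ∎

## 7. Conclusions

We have shown that the walk on the hypercube produces GOE gap statistics, in the index-averaged sense, long before it mixes and from every starting point. In intervals of length $d^{1-\epsilon}$, the delocalisation required in [4] need not be assumed, because the flips generate enough of it. No assumption on the gaps is needed either, because the entropic force of the eigenvectors is monotone. For graphs with $O(N)$ edges and for strongly regular graphs, any $\omega(N)$ steps suffice. For vertex-transitive graphs and flat sign matrices, $N^{1+\epsilon}$ steps suffice.

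The results give no rate of convergence and say nothing about a prescribed energy or index. Nor have we shown that the exponent $3/2$ for general graphs is optimal. The example of Section 2, which limits Theorem 1, uses a large diagonal potential, and no graph has one. It would be interesting to know whether $\omega(N)$ steps suffice for every graph.
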